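# Carrying Over Unused Changes in Online k-Constrained Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the online $k$-constrained bipartite matching problem, the edge weights of $K_{n,n}$ vary over time, and an algorithm maintains a perfect matching in which it may change at most $k$ edges per time slot. The best competitive ratio is $\Theta(k/n)$. We ask what happens if unused changes can be carried over to later slots. We measure ratios for weights in $[0,1]$, against an oblivious adversary, and up to an additive constant independent of the horizon. Neither carry-over nor randomization improves the order $k/n$ on its own. With both, and with no cap on the savings, we obtain the ratio $(1-o(1))/(2\ln n)$ against the original offline optimum for every $k\ge2$. This is optimal, including the constant, if $k\to\infty$ and $k\le n/(\ln n)^{\omega(1)}$. We also study capped savings. For weights in $\{0,1\}$ and $k\le n^{1-\eta}$ with fixed $\eta>0$, a cap of order $n\ln n$ is necessary and sufficient for the ratio $\Omega(1/\ln n)$. In the same setting, the ratio is $\Theta(1/\ln^2n)$ if the algorithm and the optimum have the same finite cap of at least $n$.

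## I. INTRODUCTION

A time-slotted system that assigns resources to demands has to pay for every reassignment. Berger, Gross and Harks [1] model this by the online $k$-constrained bipartite matching problem. In each slot, new weights on the edges of $K_{n,n}$ are revealed. The algorithm changes at most $k$ edges of its perfect matching and then collects the weight of the result. They give an algorithm with competitive ratio $\lfloor k/2\rfloor/n$ and show that no deterministic algorithm exceeds $k/n$.

Their hard instance consists of about $n/k$ slots without any weight, followed by one slot in which the whole matching should be replaced. The algorithm is thus granted enough changes in total, but they expire before it learns how to use them. This suggests our question: *how much better can an online algorithm do if unused changes do not expire?*

### A. Illustrating Example

In the OFDMA down-link studied in [1], the bound $k$ reflects the signaling overhead of a frame. An operator who is concerned with average overhead could enforce the bound by a token bucket. Each frame adds $k$ tokens to an account, and each reassigned channel costs one token.

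After $n/k$ quiet frames, the scheduler can now replace its entire matching, which defeats the instance above. Two difficulties remain. Among many edges that are good now, the scheduler cannot tell which will stay good. It also cannot tell whether its tokens will soon be needed for much heavier edges. We show that the first difficulty costs a factor of $2\ln n$, and that a sufficiently large account removes the second.

### B. Contributions and Organization of the Paper

Let $\rho(A,B)$ be the best randomized competitive ratio when the algorithm has an account of capacity $B$ and the offline optimum has one of capacity $A$. Capacity $k$ means no carry-over, so $A=k$ is the benchmark of [1]. Weights lie in $[0,1]$, the adversary is oblivious and, unlike in [1], an additive constant is allowed.

In Section II, we define the model and prove upper bounds on the ratio. In particular, it remains $O(k/n)$ for deterministic algorithms with carry-over and for randomized algorithms without it. In Section III, we give a randomized algorithm that never overdraws its account. Together, the two sections yield our main result:
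$$\rho(A,\infty)=\frac{1+o(1)}{2\ln n}\qquad\text{if }2\le k\le \frac{n}{(\ln n)^{\omega(1)}},\quad k\le A<\infty,\quad A\to\infty .$$
The guarantee of the algorithm holds for every $k\ge2$ and every finite $A$. For $k=2$, it raises the ratio from order $1/n$ to order $1/\ln n$ without raising the permitted average number of changes.

In Section IV, we treat finite capacities $A\le B$ and positive weights in $[1/W,1]$. If $\min\{B,n\}\ge kn^{\eta}\ln(nW)$ for a fixed $\eta>0$, then
$$\rho(A,B)=\Theta\left(\frac1{\ln n}\,\min\left\{1,\frac{B}{(n+A)\ln(nW)}\right\}\right).$$
Section V discusses related work and the origins of our techniques, and Section VI concludes.

## II. THE ONLINE k-CONSTRAINED MATCHING PROBLEM WITH CARRY-OVER

Let $2\le k\le n$. The graph $K_{n,n}$ has sides $U=\{u_1,\dots,u_n\}$ and $V=\{v_1,\dots,v_n\}$, and the initial matching is $M^0=\{u_iv_i:1\le i\le n\}$. An input is a sequence $\sigma=(w^1,\dots,w^T)$ of edge weights in $[0,1]$. Every positive weight is at least $1/W$, where $1\le W\le\infty$. Thus $W=1$ means weights in $\{0,1\}$, and $W=\infty$ is no restriction. After seeing $w^t$, the algorithm chooses a perfect matching $M^t$. It earns $w^t(M^t)$ and makes $\Delta_t=|M^t\setminus M^{t-1}|$ changes.

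Changes are paid from an initially empty account of capacity $B\in[k,\infty]$. In each slot, the balance is raised by $k$, truncated at $B$, and then reduced by $\Delta_t$. It must never become negative. Equivalently, for all $s\le s'$,
$$\sum_{t=1}^{s}\Delta_t\le ks\qquad\text{and}\qquad\sum_{t=s}^{s'}\Delta_t\le B+k(s'-s).\tag{1}$$
A randomized algorithm must satisfy (1) for every outcome of its random choices.

### A. Competitive Analysis

Let $\mathrm{OPT}_A(\sigma)$ be the offline optimum for a finite capacity $A\ge k$. An algorithm is *$c$-competitive* if there is a constant $\beta$ such that
$$\mathbb E[\mathrm{ALG}(\sigma)]\ge c\cdot\mathrm{OPT}_A(\sigma)-\beta\qquad\text{for all }\sigma .$$
The algorithm and $\beta$ may depend on $n,k,A,B,W$, but not on $T$. We write $\rho(A,B)$ for the supremum of the achievable values of $c$. It is non-decreasing in $B$ and non-increasing in $A$ and $W$. Asymptotic statements refer to $n\to\infty$.

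The algorithm of [1, Theorem 4] inserts a heaviest matching of $\lfloor k/2\rfloor$ edges in every slot. It earns at least a $\lfloor k/2\rfloor/n$ fraction of the weight of every perfect matching in that slot. Hence, for all capacities,
$$\rho(A,B)\ge k/(3n).\tag{2}$$

To bound $\rho$ from above, we repeat a random block of slots, called a *round*, independently many times. Suppose that every deterministic algorithm earns in expectation at most $a$ times the number of rounds, while the optimum earns at least $b>0$ times that number. Averaging over the random choices of an algorithm and letting the number of rounds grow then gives $\rho\le a/b$.

**Lemma 1.** *Let $k'\ge2$. If perfect matchings $M$ and $M'$ satisfy $|M'\setminus M|\le m$, then $M$ can be turned into $M'$ in $\lceil m/(k'-1)\rceil$ steps of at most $k'$ changes each.*

*Proof:* In one step, switch whole alternating cycles of $M\triangle M'$ as long as the total number of changes is at most $k'$. If a cycle is left and $j\ge2$ changes are still available, insert $j-1$ consecutive $M'$-edges of the next cycle and match the two exposed vertices to each other. The step loses no edge of $M'$. It either reaches $M'$ or gains at least $k'-1$ of its edges. ∎

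The next theorem is a simple adaptation of [1, Theorem 3]. It shows that the additive constant does not by itself improve the order $k/n$, and that both randomization and carry-over are needed.

**Theorem 1.** *Even for $W=1$, we have $\rho(k,k)\le(k+1)/n$, and no deterministic algorithm with $B=\infty$ has a ratio above $k/(n-1)$ against $\mathrm{OPT}_k$.*

*Proof:* For the first claim, a round has $n$ slots of weight zero, followed by one slot with weight 1 on a uniformly random perfect matching. The optimum earns $n$ by Lemma 1. The algorithm holds one edge of this matching in expectation and can add at most $k$ more.

For the second claim, let $w^t$ be 0 on the algorithm's matching $M^{t-1}$ and 1 elsewhere. The algorithm earns $\sum_t\Delta_t\le kT$. A uniformly random perfect matching has expected weight $n-1$ in each slot, so some fixed matching has total weight at least $(n-1)T$. It can be reached within $n$ slots, and therefore $\mathrm{OPT}_k\ge(n-1)T-n^2$. ∎

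### B. An Upper Bound for Unlimited Capacity

The following instance reveals a hidden perfect matching one digit at a time. Each digit is revealed to one class of vertices of $U$ at a time, so that every useful move of the algorithm costs two changes.

**Theorem 2.** *Let $k\le n/(\ln n)^{\omega(1)}$ and $k'=k\lfloor A/k\rfloor$. Then, even for $W=1$,*
$$\rho(A,\infty)\le\left(\frac{k'}{k'-1}+o(1)\right)\frac1{2\ln n}.$$

*Proof:* Fix an integer $\theta\ge4$ and put
$$\ell=\lceil\ln n\rceil,\qquad q=\ell^{\theta},\qquad Q=\ell^{\theta-3},\qquad d=\lfloor\log_qn\rfloor,\qquad n'=q^d .$$
For large $n$ we have $k\le n/q^3$, and hence $n'>n/q\ge kq^2$. By monotonicity in $A$, we may assume that $A=k'=sk$ for an integer $s\le\ell$. Indeed, lowering $k'$ to $\ell k$ changes $k'/(k'-1)$ only by $o(1)$.

Label the first $n'$ vertices of each side by the words in $\{1,\dots,q\}^d$, and write $u(i)$ for the $i$th digit of $u$. Edges with an unlabeled endpoint always have weight zero.

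A round begins with $s\lceil n'/(k'-1)\rceil$ slots of weight zero. It continues with *games* $(i,a)$ for $1\le i\le d$ and $1\le a\le q-q/\ell$, in lexicographic order. Game $(i,a)$ determines a digit $\pi_i(a)$ as follows.

- A set $S$ of $Q$ digits is drawn uniformly from the digits other than $\pi_i(1),\dots,\pi_i(a-1)$. There are at least $q/\ell$ of these.
- The game has stages $j=Q,Q-1,\dots,1$. In stage $j$ we have $|S|=j$, and the stage lasts $\lfloor Q/j\rfloor$ slots.
- An edge $uv$ has weight 1 if $u(i)=a$ and $v(i)\in S$, and weight 0 otherwise.
- Between two stages, a uniformly random element of $S$ is deleted. The last remaining element is $\pi_i(a)$.

A game lasts between $Q(\ln Q-1)$ and $Q(\ln Q+1)\le Q\ln q$ slots. All games together therefore last at most $dqQ\ln q\le q^2/\ell^2$ slots. It follows that $k$ times the length of a round is at most $(k'/(k'-1)+o(1))n'$.

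We first bound the optimum. Extend each $\pi_i$ to a permutation and match each labeled $u$ to the vertex labeled $(\pi_1(u(1)),\dots,\pi_d(u(d)))$. Keep $M^0$ on the unlabeled vertices. By Lemma 1, the optimum reaches this matching during the empty slots, making one step every $s$ slots. It then earns $n'/q$ in each slot of each game. Its weight per round is at least
$$d\,(1-1/\ell)\,n'Q(\ln Q-1)=(1-o(1))(1-3/\theta)\,Qn'\ln n.\tag{3}$$

Now consider a deterministic algorithm during game $(i,a)$. Let $V_t\subseteq V$ be the set of vertices that $M^t$ matches to $\{u:u(i)=a\}$. In slot $t$, the algorithm earns the number of $v\in V_t$ with $v(i)\in S$. Given everything revealed up to a slot of stage $j$, a digit of $S$ remains in $S$ for an expected number of at most
$$\sum_{j'=1}^{j}\frac{j'}{j}\cdot\frac{Q}{j'}=Q$$
slots, counting the current one. Thus each entry of a vertex into $V_t$ contributes at most $Q$ in expectation.

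The size of $V_t$ is always $n'/q$, and every vertex of $V_t\triangle V_{t-1}$ changes its partner. Hence at most $\Delta_t/2$ vertices enter in slot $t$. Each of the $n'/q$ vertices present just before the game has its digit in the initial set $S$ with probability at most $Q/(q/\ell)=\ell^{-2}$. The expected weight earned in the game is therefore at most
$$Q\left(\frac12\,\mathbb E\sum_{t\text{ in the game}}\Delta_t+\frac{n'}{q\ell^2}\right).$$

A round has at most $dq\le\ell q$ games. Summing over all rounds and using the first inequality of (1), we find that the algorithm earns at most $\frac12(k'/(k'-1)+o(1))Qn'$ per round. Dividing by (3) proves the theorem, since $\theta$ can be arbitrarily large. ∎

## III. A RANDOMIZED ONLINE ALGORITHM

Our algorithm maintains a fractional matching by multiplicative updates. The step size is the inverse of a *price* $\mu_t$, which follows a moving average of the weight earned. Heavy spending raises the price and so limits further spending. Conversely, the price can be high only if the algorithm has recently earned much. The fractional matching uses only a small part of each vertex, which lets us round it with almost no loss.

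Throughout this section, either $B=\infty$ or both $B$ and $W$ are finite. Put
$$L=\ln(4n),\qquad\varepsilon=L^{-1/2},\qquad N=n+A,\qquad\kappa=(1-3\varepsilon)k/2,$$
and let $n$ be so large that $\varepsilon\le1/8$. The price has a floor $\mu_*$ and starts at $\mu_1=\mu_*+n/\kappa$. We distinguish two cases.

- If $B=\infty$, let $\mu_*=0$ and $H=L$. An interval of slots is *critical* if it starts with slot 1.
- If $B<\infty$, let $\mu_*=\varepsilon/(LW)$ and $H=L+\ln(\mu_1/\mu_*)=O(\ln(nW))$. Every interval is *critical*.

Finally, set
$$\gamma=\max\left\{\frac{\varepsilon\kappa}{N},\frac{8kH}{B}\right\},\qquad\alpha=\frac{\varepsilon\kappa}{\gamma N}\le\varepsilon,\qquad\delta=\frac{\alpha}{4n},\qquad B_0=\frac{8kH}{\gamma}\le B .$$
We assume $\gamma\le\varepsilon$ for now. This always holds for $B=\infty$, and the other case is treated in the proof of Theorem 3.

The algorithm first waits for $\lceil B_0/k\rceil$ slots, so that its balance reaches $B_0$. We renumber the remaining slots as $1,\dots,T$.

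### A. The Fractional Algorithm

The *load* of a vertex is the sum of the values on its edges.

---
**Algorithm 1** The fractional algorithm.

**Require:** Weights $w^1,w^2,\dots$, revealed online.
**Ensure:** Fractional matchings $x^1,x^2,\dots$

Start with $x^0_e=\delta$ for all edges $e$. In slot $t$:

1. Set $\tilde x_e=x_e^{t-1}\exp(w^t_e/\mu_t)$ for all $e$.
2. Find numbers $p_v^t\ge0$ for $v\in U\cup V$ such that the values $y_{uv}=\tilde x_{uv}\exp(-\max\{p^t_u,p^t_v\})$ give every vertex load at most $\alpha$, with equality if $p_v^t>0$.
3. Set $x^t_e=\max\{y_e,\delta\}$ for all $e$, and $r_t=\sum_ew_e^tx_e^t$.
4. Set $\mu_{t+1}=(1-\gamma)\mu_t+\gamma(\mu_*+r_t/\kappa)$.
---

Step 2 is done by progressive filling. Raise a number $\lambda$ from 0 to 1, keeping $y_e=\lambda\tilde x_e$ on all edges that are not yet frozen. When the load of a vertex $v$ reaches $\alpha$, freeze its edges and set $p^t_v=-\ln\lambda$. All other vertices get $p_v^t=0$. There are at most $2n$ such events, and each can be found and processed with $O(n)$ operations.

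Write
$$X_t=\sum_ex_e^t,\qquad m_t=\sum_e(x^t_e-x_e^{t-1})^+,\qquad P_t=\sum_vp_v^t .$$
We have $\delta\le x_e^t\le\alpha$, and every load in $x^t$ is at most $\alpha+n\delta\le2\alpha$. Hence $r_t\le X_t\le2\alpha n\le n$. By induction, $\mu_*<\mu_t\le\mu_1$ for all $t$.

**Lemma 2.** *In every slot, $m_t\le\min\{\alpha n,\ r_t/\mu_t\}$ and $\alpha P_t\le4\,(r_t/\mu_t+X_{t-1}-X_t)$.*

*Proof:* If $x_e^t>x_e^{t-1}$, then $x_e^t=y_e\le\tilde x_e$. Consequently,
$$x_e^t-x_e^{t-1}\le y_e\bigl(1-\exp(-w_e^t/\mu_t)\bigr)\le\min\{y_e,\ x_e^tw_e^t/\mu_t\}.$$
Summing over these edges gives the first claim.

For $e=uv$, let $p_e=\max\{p_u^t,p_v^t\}=w_e^t/\mu_t-\ln(y_e/x_e^{t-1})$. The inequality $a\ln(a/b)\ge a-b$ and $y_e\le x_e^t$ give
$$y_ep_e\le x_e^tw_e^t/\mu_t+(x_e^{t-1}-x_e^t)+(x_e^t-y_e).$$
Since $y_e\ge\delta\exp(-p_e)$, we have $x_e^t-y_e\le\delta p_e\le\delta(p_u^t+p_v^t)$. These last terms sum to $\delta nP_t=\alpha P_t/4$. Every vertex with $p_v^t>0$ has load $\alpha$ in $y$, and so
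$$\alpha P_t=\sum_{e=uv}y_e(p_u^t+p_v^t)\le2\sum_ey_ep_e\le2\left(\frac{r_t}{\mu_t}+X_{t-1}-X_t\right)+\frac{\alpha P_t}2 .$$
This is the second claim. ∎

The next lemma shows that the fractional algorithm inserts slightly fewer than $k/2$ edges per slot, up to a bounded burst.

**Lemma 3.** *Every critical interval $I$ of $\tau$ slots satisfies*
$$X_0+\sum_{t\in I}m_t\le\frac{B_0}{16}+\frac{k\tau}{2(1+\varepsilon)}.$$

*Proof:* By Lemma 2, $\mu_{t+1}/\mu_t\ge(1-\gamma)(1+\gamma m_t/\kappa)$ and $\gamma m_t/\kappa\le\gamma\alpha n/\kappa\le\varepsilon$. Taking logarithms yields
$$\ln\frac{\mu_{t+1}}{\mu_t}\ge\frac{\gamma m_t}{(1+\varepsilon)\kappa}-\frac{\gamma}{1-\varepsilon}.$$
For $I=[s,s']$, we obtain
$$\sum_{t\in I}m_t\le\frac{(1+\varepsilon)\kappa}{\gamma}\ln\frac{\mu_{s'+1}}{\mu_s}+\frac{1+\varepsilon}{1-\varepsilon}\,\kappa\tau .$$
The logarithm is at most $H-L$. For $B<\infty$ this follows from $\mu_*<\mu_t\le\mu_1$, and for $B=\infty$ it follows from $s=1$. Moreover, $(1+\varepsilon)\kappa\le k/2$ and $X_0=\alpha n/4\le k/(2\gamma)$. Thus $X_0$ and the first term add up to at most $kH/(2\gamma)=B_0/16$. The second term is at most $k\tau/(2(1+\varepsilon))$, because $(1-3\varepsilon)(1+\varepsilon)^2\le1-\varepsilon$. ∎

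We now compare $R=\sum_{t=1}^Tr_t$ with the optimum.

**Lemma 4.** *Let $\mathrm{OPT}'$ be the weight that an offline solution of capacity $A$ earns after the waiting period. Then*
$$(1-\varepsilon)\,\mathrm{OPT}'\le\frac L\kappa\,(k+4\gamma N)\,R+\beta',$$
*where $\beta'=(nL/\kappa)(k/\gamma+3N)+8n\mu_*$.*

*Proof:* Put $\nu_1=n/\kappa$ and $\nu_t=\gamma r_{t-1}/\kappa$ for $t\ge2$. Then
$$\mu_t=\mu_*+\sum_{s\le t}\nu_s(1-\gamma)^{t-s}\qquad\text{and}\qquad\Gamma:=\sum_{t=1}^T\nu_t\le\frac{n+\gamma R}{\kappa}.\tag{4}$$
In particular, $\mu_t-\mu_{t-1}\le\nu_t$. For any numbers $f_t\in[0,F]$, summation by parts therefore gives
$$\sum_{t=a}^b\mu_t(f_{t-1}-f_t)\le F\Bigl(\mu_a+\sum_{t=a+1}^b\nu_t\Bigr).\tag{5}$$

A *stay* is an edge $e=uv$ together with a maximal interval $[a,b]\subseteq[1,T]$ during which the offline solution holds $e$. Let $\mathcal S$ be the set of stays that earn positive weight. For a given stay, put $f_t=\ln(\alpha/x_e^t)\in[0,L]$. Steps 1–3 imply
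$$w_e^t\le\mu_t(f_{t-1}-f_t)+\mu_t(p_u^t+p_v^t).$$
We sum this over the slots of the stay, apply (5), and then sum over $\mathcal S$. The stays that contain a given slot form a matching, so
$$\mathrm{OPT}'\le L\sum_{(e,[a,b])\in\mathcal S}\mu_a+Ln\Gamma+\sum_{t=1}^T\mu_tP_t .\tag{6}$$

To bound the first sum, let $n_t$ be the number of stays that start in slot $t$. By (1), $n_s+\dots+n_{s+j}\le N+kj$. Hence
$$\sum_{t\ge s}n_t(1-\gamma)^{t-s}=\gamma\sum_{j\ge0}(1-\gamma)^j(n_s+\dots+n_{s+j})\le N+\frac k\gamma .$$
By (4), the first sum in (6) is at most $\mu_*|\mathcal S|+(N+k/\gamma)\Gamma$. Also $L\mu_*|\mathcal S|\le\varepsilon\,\mathrm{OPT}'$. This is trivial if $\mu_*=0$, and otherwise it holds because every stay in $\mathcal S$ earns at least $1/W$.

For the last sum in (6), Lemma 2 and (5) with $f_t=X_t$ and $F=2\alpha n$ give
$$\sum_{t=1}^T\mu_tP_t\le\frac{4R}{\alpha}+8n(\mu_*+\Gamma).$$
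Since $L\ge8$, we conclude that
$$(1-\varepsilon)\,\mathrm{OPT}'\le L\left(\frac k\gamma+3N\right)\Gamma+\frac{4R}\alpha+8n\mu_* .$$
The lemma follows from (4) and $4/\alpha=4\varepsilon L\gamma N/\kappa\le L\gamma N/\kappa$. ∎

### B. Rounding Without Overdrawing the Account

We represent $x^t$ by a random population of *copies* of edges. Let $\hat x^0=0$ and $\hat x^t=x^t$ for $t\ge1$. Initially there are no copies, and all random choices below are independent.

---
**Algorithm 2** Online rounding.

**Require:** The output of Algorithm 1.
**Ensure:** Perfect matchings $M^1,M^2,\dots$ that are feasible for capacity $B$.

In slot $t$:

1. For every edge $e$ with $\hat x_e^t<\hat x_e^{t-1}$, each living copy of $e$ dies with probability $1-\hat x_e^t/\hat x_e^{t-1}$. For every other edge $e$, a Poisson number of copies with mean $\hat x_e^t-\hat x_e^{t-1}$ is born.
2. *Accept* a newborn copy if both of the following hold. Copies that are not accepted also stay alive.
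   - (a) No other living copy shares a vertex with it.
   - (b) In every critical interval ending with slot $t$, at most $B_0/4+k\tau/2$ other copies were born, where $\tau$ is the length of the interval.
3. For each newly accepted copy whose edge $uv$ is not in the matching, insert $uv$ and match the former partners of $u$ and $v$ to each other.
---

**Lemma 5.** *Algorithm 2 never overdraws its account, and $\Pr[e\in M^t]\ge(1-5\varepsilon)x_e^t$ for all $e$ and $t$.*

*Proof:* The balance is at least $B_0$ after the waiting period, and $B_0\le B$. It therefore suffices to show that a critical interval of $\tau$ slots contains at most $B_0+k(\tau-1)$ changes. Applying (b) to the last copy accepted in the interval shows that at most $1+B_0/4+k\tau/2$ copies are accepted in it. Each causes at most two changes. Since $B_0\ge4k$, we have $2+B_0/2+k\tau\le B_0+k(\tau-1)$, as required.

Step 3 removes only edges at $u$ and $v$. By (a), the edge of an accepted copy thus remains in the matching while that copy lives. Also, an edge has at most one living accepted copy. So $\Pr[e\in M^t]$ is at least the expected number of accepted copies of $e$ alive in slot $t$.

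Fix the input, which determines all $x^t$. The *type* of a copy consists of its edge and the interval of slots in $[1,T]$ during which it lives. By Poisson thinning, the numbers of copies of the different types are independent Poisson variables. The expected number of copies of $e$ alive in slot $t$ is $x_e^t$.

A Poisson variable $Z$ satisfies $\mathbb E[Z\,\varphi(Z-1)]=\mathbb E[Z]\,\mathbb E[\varphi(Z)]$ for every bounded $\varphi$. Hence the expected number of accepted copies of a type equals the expected number of its copies times the probability that one extra copy of this type, added to the process, would be accepted. It remains to show that such an extra copy is rejected with probability at most $5\varepsilon$.

The expected number of living copies at its two endpoints is at most $4\alpha$. So (a) fails with probability at most $4\varepsilon$.

For (b), let $Z_\tau$ count the births of the process in the $\tau$ slots ending with the birth slot of the extra copy. The sequence $Z_\tau$ has independent Poisson increments, so
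$$Y_\tau=\exp\bigl(\varepsilon Z_\tau-(\exp(\varepsilon)-1)\,\mathbb E[Z_\tau]\bigr)$$
is a non-negative martingale with mean 1. If the interval is critical, Lemma 3 and $\exp(\varepsilon)-1\le\varepsilon(1+\varepsilon)$ give
$$(\exp(\varepsilon)-1)\,\mathbb E[Z_\tau]\le\varepsilon B_0/8+\varepsilon k\tau/2 .$$
If (b) fails, then $Y_\tau\ge\exp(\varepsilon B_0/8)$ for some $\tau$. By the maximal inequality for non-negative martingales, this has probability at most $\exp(-\varepsilon B_0/8)\le\exp(-L)\le\varepsilon$. ∎

**Theorem 3.** *Let $2\le k\le n$ and $k\le A<\infty$. Put $\Lambda=0$ if $B=\infty$, and $\Lambda=(n+A)\ln(nW)/B$ if $B$ and $W$ are finite. Then, with absolute implied constants,*
$$\rho(A,B)\ge\frac{1-O(1/\sqrt{\ln n})}{(2+O(\Lambda))\ln n}.$$

*Proof:* Suppose first that $\gamma\le\varepsilon$. By Lemma 5, the algorithm is feasible and $\mathbb E[\mathrm{ALG}]\ge(1-5\varepsilon)R$. During the waiting period, the optimum earns at most the constant $n\lceil B_0/k\rceil$. Since $\gamma N/k\le\varepsilon+8HN/B=\varepsilon+O(\Lambda)$, the factor in Lemma 4 is
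$$\frac L\kappa(k+4\gamma N)\le\frac{2L}{1-3\varepsilon}\bigl(1+4\varepsilon+O(\Lambda)\bigr).$$
The claim follows.

If $\gamma>\varepsilon$, then $B<8kH/\varepsilon$, and so $\Lambda=\Omega(\varepsilon n/k)$. In this case $1/(\Lambda\ln n)=O(k/n)$, and the claim follows from (2). ∎

For $B=\infty$, the proof gives the additive constant $\beta=O(n(n+A)\sqrt{\ln n}/k)$. Condition (b) then needs only one counter. A slot therefore takes $O(n^2)$ expected operations, counting real arithmetic, exponentials, logarithms and random samples at unit cost.

Combining Theorems 2 and 3 gives the main result.

**Corollary 1.** *Let $2\le k\le n/(\ln n)^{\omega(1)}$, and let $A\ge k$ be finite with $A\to\infty$, for instance $A=k\to\infty$. Then, for every $W$,*
$$\rho(A,\infty)=\frac{1+o(1)}{2\ln n}.$$
*For finite $W$, the same holds for every capacity $B=\omega((n+A)\ln(nW))$.*

## IV. THE CAPACITY OF THE ACCOUNT

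We now show that the term $\Lambda$ in Theorem 3 is necessary. Since constant factors no longer matter, a simpler game suffices.

Let $d=\lfloor\log_2n\rfloor$, and label the first $2^d$ vertices of each side by strings of $d$ bits. Let $1\le g\le d$, and let $z$ be a power of two, possibly smaller than 1. A *$(g,z)$-game* draws a uniformly random string $\xi$ and has $g$ stages. In stage $i$, an edge $uv$ between labeled vertices is *good* if $u\oplus v$ agrees with $\xi$ in the first $d-g+i$ bits. If $z\le1$, a stage is one slot in which good edges have weight $z$. If $z>1$, it consists of $z$ slots in which they have weight 1. All other weights are zero.

The *hidden matching* consists of the edges with $u\oplus v=\xi$, completed by edges of $M^0$. It earns $gz2^d\ge gzn/2$.

**Lemma 6.** *An online algorithm that makes $C$ changes in expectation during a $(g,z)$-game earns at most $z(2^g+2C)$ in expectation in that game.*

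*Proof:* An edge held before the game is good in stage $i$ with probability at most $2^{g-d-i}$. At most $2^d$ of these edges join labeled vertices, so together they contribute at most $z2^g$. An edge inserted in stage $i$ is good in stage $i'\ge i$ with conditional probability at most $2^{i-i'}$. It thus contributes at most $2z$. ∎

This already determines the order of the ratio for unlimited capacity and every $k$.

**Corollary 2.** *For all $2\le k\le n$, all finite $A\ge k$ and all $W$, we have $\rho(A,\infty)=\Theta(k/n+1/\ln n)$.*

*Proof:* The lower bound follows from (2) and Theorem 3. For the upper bound, let a round consist of $\lceil n/(k-1)\rceil$ empty slots and one $(d,1)$-game. The algorithm is granted at most $3n+kd$ changes per round, so it earns at most $7n+2kd$ per round. By Lemma 1, the optimum earns at least $dn/2$. ∎

**Theorem 4.** *Fix $\eta\in(0,1)$. Let $k\le A\le B<\infty$ and $W<\infty$, and suppose that $\min\{B,n\}\ge kn^\eta\ln(nW)$. Then, with constants depending only on $\eta$,*
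$$\rho(A,B)=\Theta\left(\frac1{\ln n}\,\min\left\{1,\frac{B}{(n+A)\ln(nW)}\right\}\right).$$

*Proof:* The lower bound is Theorem 3. Since $k\le n^{1-\eta}$, Corollary 2 gives $\rho(A,B)=O(1/\ln n)$. It remains to prove the bound that involves $B$.

Let $g=\lfloor\eta\log_2n\rfloor$ and $K=\lfloor A/n\rfloor+1$. Let $z_1<\dots<z_h$ be the powers of two in $[1/W,n^{\eta/2}]$. Then $z_j=2^{j-1}z_1$ and $h=\Theta(\ln(nW))$.

A *full round* consists of $n+\lceil A\rceil$ empty slots followed by levels $1,\dots,h$, where level $j$ is a sequence of $K$ independent $(g,z_j)$-games. To obtain the actual round, draw an independent $J\in\{1,\dots,h\}$ with $\Pr[J\ge j]=2^{1-j}$, and replace all weights after level $J$ by zero.

The optimum uses the first $n$ slots to reach the first hidden matching of level $J$. It then waits, and its account fills up. Since $(K-1)n\le A$, it can switch to each further hidden matching of level $J$ at the start of the corresponding game. As $\Pr[J=j]\ge2^{-j}$, its expected weight per round is at least
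$$\sum_{j=1}^h2^{-j}\cdot\frac{Kgz_jn}2=\frac{z_1hKgn}4 .\tag{7}$$

Now fix a deterministic algorithm and the history before a round. Let $C_j$ be its expected number of changes in level $j$ of the full round. The levels last at most $Kg(h+2n^{\eta/2})$ slots in total, so (1) gives
$$\sum_jC_j\le B+kKg(h+2n^{\eta/2}).$$
Until the end of level $J$, the algorithm behaves on the actual round as it does on the full round. By Lemma 6, its expected weight is at most
$$\sum_{j=1}^h2^{1-j}z_j(K2^g+2C_j)\le z_1\Bigl(2B+K\bigl(h2^g+2kg(h+2n^{\eta/2})\bigr)\Bigr).$$
By assumption, the expression multiplied by $K$ is $O(\min\{B,n\})$. Moreover, $K\min\{B,n\}\le A+B\le2B$. The algorithm therefore earns $O(z_1B)$ per round. Dividing by (7) and using $Kn\ge(n+A)/2$ completes the proof. ∎

Applying Theorem 4 with $\eta/2$, together with monotonicity in $B$, gives two special cases.

**Corollary 3.** *Let $W=1$ and $k\le n^{1-\eta}$ for a fixed $\eta>0$. Then $\rho(k,B)=\Omega(1/\ln n)$ if and only if $B=\Omega(n\ln n)$. Furthermore, $\rho(B,B)=\Theta(1/\ln^2n)$ for every finite $B\ge n$.*

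## V. RELATED WORK

The problem without carry-over and the bounds $\lfloor k/2\rfloor/n$ and $k/n$ are due to Berger, Gross and Harks [1]. The journal version [2] develops this work further. By Theorem 1, every algorithm that obeys the bound of $k$ changes in each slot is limited to the ratio $(k+1)/n$. We are not aware of earlier work on carry-over for this problem.

In multistage optimization, changes are priced in the objective instead of being rationed [3], [4]. Closer to our setting, Bhattacharya, Buchbinder, Levin and Saranurak [5] maintain a nearly maximum bipartite matching under edge updates, using a polylogarithmic factor more changes than an offline solution. Our algorithm is granted changes at the same rate as the optimum and loses weight instead. Altschuler and Talwar [6] study regret against a fixed action under a total switching budget.

Replenishable budgets have been studied in online resource allocation [7], [8]. Braverman et al. [9] bound the regret against experts whose cumulative spending stays close to a given schedule, a restriction similar to our capacity $A$. In these models, the budget is spent on the action of the current round. Here it is spent on moving between matchings, and an inserted edge keeps earning for an unknown time.

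Several of our ingredients are known.

- Multiplicative updates that are kept away from zero, and their use for bounding movement, go back to [10]–[12]. The two estimates of Lemma 2 follow the pattern of [5, Lemmas 3.3 and 3.4], with progressive filling [13] in place of an entropic projection.
- Prices that grow exponentially with spending, and hard instances with geometrically increasing values, come from one-way trading and online knapsack problems [14], [15].
- Sampling Poisson copies of edges and resolving their conflicts is used in contention resolution for matchings [16].
- Random elimination of candidates underlies the lower bound for uniform metrical task systems [17].

Our contribution lies in the model, in coupling the step size to the account through the price, in the digit-by-digit instance, and in the matching bounds that result.

## VI. CONCLUSIONS

The ratio $\Theta(k/n)$ of online $k$-constrained matching depends on the expiry of unused changes. With unlimited carry-over and randomization, the ratio against the original optimum becomes $\Theta(k/n+1/\ln n)$. It equals $(1+o(1))/(2\ln n)$ when $k\to\infty$ and $k\le n/(\ln n)^{\omega(1)}$.

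These results are asymptotic and allow an additive constant. They do not improve the guarantee for the parameters $n=96$ and $k=32$ of the experiments in [1]. We have not determined the leading constant when $k$ is within a polylogarithmic factor of $n$. It also remains open for constant $A=k$, where Theorems 2 and 3 differ by the factor $k/(k-1)$.
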